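\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ms}{\mu^\star}
\newcommand{\Toep}{\mathsf T}
\newcommand{\Qd}{\mathsf Q}

\title{Differential Privacy of Gossip Averaging:\\
Exact Growth Rates and Guarantees at Every Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In gossip averaging with independent Gaussian noise, what a set of observers learns about another node in $T$ rounds is governed by a sensitivity $\Delta_T$. For one observer, Koskela and Kulkarni placed $\Delta_T^2$ between two affine functions of $T$ whose slopes can differ and whose intercepts depend on the graph. We prove that $\Delta_T^2=\kappa T+O(1)$ for a single rate $\kappa$, with explicit error terms of optimal order, and that $\Delta_T^2\le 2\kappa T$ for every $T$, every symmetric gossip matrix and every observer set. For vector contributions, $\kappa$ is the maximum of the Toeplitz symbol, so their sufficient condition for matching a trusted aggregator is also necessary. For scalar contributions it is not. We further show that the symbol on a circle of radius about $1-1/T$ determines the sensitivity of the most exposed unobserved node within universal constants. Finally, the condition can hold for all pairs of $n$ nodes only if the maximum degree is at least $(1-o(1))\sqrt n$, and on Erd\H{o}s--R\'enyi graphs it has a sharp threshold at $p=n^{-1/2}$.
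\end{abstract}

\section{Introduction}

In decentralized learning, nodes repeatedly average their states with those of their neighbors~\citep{boyd}. A participant sees only part of the resulting traffic. This part can reveal a good deal about the data of others~\citep{elmrini}, but if every node perturbs its contributions, it also carries noise from the whole network. Network differential privacy (DP) and its pairwise version were introduced to measure the resulting protection~\citep{cyffersbellet,muffliato}. The natural benchmark is a trusted aggregator that sums the noisy contributions of $n$ nodes, for which the squared sensitivity after $T$ rounds is $T/n$. Protocols with pairwise shared secrets can approach this benchmark~\citep{allouah}. For gossip with independent noise, \citet{bellet} express the guarantee through a matrix mechanism, and \citet{kk} analyze its growth in $T$. For a symmetric primitive gossip matrix, an observed node $i$ and a target $j$, their main result (Theorem~4) reads
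\begin{equation}\label{eq:kk}
 T\max\{\mu_{ij}(0),\mu_{ij}(\pi)\}-\nu_{ij}-B_{ij}
 \le\Delta_T(j\to i)^2\le T\max_\theta\mu_{ij}(\theta)+B_{ij},
\end{equation}
where $\mu_{ij}$ is an explicit Toeplitz symbol and $\nu_{ij},B_{ij}$ do not depend on $T$. Thus the \emph{symbol condition} $\max_\theta\mu_{ij}\le1/n$ suffices for the centralized rate. To our knowledge, \eqref{eq:kk} is the sharpest available analysis of this growth.

Three questions remain. The slopes in \eqref{eq:kk} can differ, so neither the rate nor the necessity of the symbol condition is settled. Next, $B_{ij}$ can dominate for a long time. Even for uniform averaging on the complete graph, the constant constructed in the proof of \eqref{eq:kk} is at least of order $\sqrt n$ (Appendix~\ref{app:kkconst}), so the bound is $O(T/n)$ only when $T\gtrsim n^{3/2}$. Does a good symbol say anything about shorter runs? Lastly, which graphs satisfy the condition?

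\para{This paper.} We answer the first two questions for arbitrary observer sets, which may also know the noise of some of their members. For the third, we find the smallest possible maximum degree, up to a factor $1+o(1)$. The main tool is a reflection in time. The symbol describes a system that has been running forever, whereas a real observer also knows the initial state. For a symmetric gossip matrix, the reflection shows that this knowledge at most doubles the squared sensitivity, however large the graph is and however slowly it mixes.

\para{Our Contributions.}
\begin{itemize}\itemsep1pt
\item \textbf{Exact rate and a universal factor two, Theorem~\ref{thm:main}.} In each dimension $d$, the squared sensitivity is $\kappa_dT+O(1)$ and never exceeds $2\kappa_dT$. For $d\ge2$, $\kappa_d$ is the maximum of the symbol. Under the symbol condition for one observer, the excess over $T/n$ is at most $\min\{T/n,\,64/(\gamma\sqrt n)\}$, where $\gamma$ is the spectral gap.
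\item \textbf{A characterization at every horizon, Theorem~\ref{thm:horizon}.} We extend the symbol to the unit disk. Its maximum on the circle of radius $e^{-1/(T-1)}$ gives $\Delta_T^2/T$ for the worst target, within universal constants and with no additive term.
\item \textbf{A sharp degree threshold, Theorem~\ref{thm:degree}.} For any symmetric weights, the symbol condition for all pairs forces maximum degree at least $(1-o(1))\sqrt n$. Erd\H{o}s--R\'enyi graphs attain this bound, including the leading constant.
\end{itemize}

\para{Relation to \citet{kk}.} The model, the sensitivity, the single-observer symbol and the sufficiency of the symbol condition are theirs, and they note that \eqref{eq:kk} holds in every dimension. They obtain the rate when the symbol peaks at $0$ or $\pi$, analyze rings near frequency zero, and test the condition numerically on random graphs. Theorem~\ref{thm:main} implies \eqref{eq:kk} with different constants. Its proof does not use their spectral factorization.

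\para{Relation to other work.} \citet{leny} calibrate private linear filters by the peak of a frequency response. The distinction between scalar and vector sensitivity under repeated participation is studied by \citet{choquette}, and the rounding constant $8/\pi^2$ used below is known~\citep{avidor,briet}. Symmetry of the state matrix is exploited in $H_\infty$ control by \citet{lidstrom}, whose optimal value is a continuous-time analogue of our time scale $\tau$. Our reflection adapts the classical even extension of Sobolev functions, and our decay estimate follows the exponential weighting method of \citet{combes}.

\section{Background}\label{sec:background}

\subsection{Differential Privacy}

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(D')\in E)+\delta$ for all adjacent datasets $D,D'$ and all events $E$~\citep{dwork}. For a Gaussian mechanism with sensitivity $\Delta$ and noise level $\sigma$, the best $\delta$ at each $\varepsilon$ is an increasing function of $\Delta/\sigma$~\citep{dong}. We therefore state all results in terms of sensitivities. Norms are Euclidean or spectral unless marked otherwise, and $\log$ is the natural logarithm.

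\subsection{Gossip Dynamics, Views and Sensitivity}

Let $W\in\mathbb R^{n\times n}$ be nonnegative, doubly stochastic and irreducible. It is \emph{symmetric} unless we say otherwise. Put $P=\frac1n\one\one^\top$ and $\gamma=1-\|W-P\|$. The messages of the nodes are
\[
 q_t=Wq_{t-1}+x_t+\xi_t,\qquad q_{-1}=0,
\]
where the rows of $x_t\in\mathbb R^{n\times d}$ are the contributions and all noise entries are independent $\mathcal N(0,\sigma^2)$. The observer reads the rows of $q_0,\dots,q_{T-1}$ indexed by a set $\cO$ of size $m\ge1$. It also knows the noise of a possibly empty set $\cK\subseteq\cO$. The target $j$ lies in $\cH=[n]\setminus\cO$, and adjacent datasets change its contribution in round $t$ by a vector $c_t\in\mathbb R^d$ with $\|c_t\|\le1$.

The setting of \eqref{eq:kk} is $\cO=\{i\}$, $\cK=\emptyset$. A coalition $\cK$ that reads its neighbors' messages corresponds to taking $\cO$ to be its closed neighborhood. If it receives only their weighted sums, then $\cO=\cK$.

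Let $H$ be the block lower triangular matrix with blocks $(W^{t-s})_{\cO,\cK^c}$, $0\le s\le t<T$. Define the real matrix $M\succeq0$ by
\begin{equation}\label{eq:M}
 c^*Mc=\|H^+H(c\otimes e_j)\|^2=\min\{\|w\|^2:Hw=H(c\otimes e_j)\},\qquad c\in\mathbb C^T.
\end{equation}
For a real matrix $X\succeq0$, let
\[
 \Qd_d(X):=\max\Bigl\{\sum\nolimits_{s,t}X_{st}\langle c_s,c_t\rangle:\ c_t\in\mathbb R^d,\ \|c_t\|\le1\Bigr\}.
\]
This quantity is nondecreasing in $d$ and in the semidefinite order, and it is attained at unit vectors. Identifying $\mathbb R^2$ with $\mathbb C$ gives $\Qd_2(X)=\max_{|c_t|\le1}c^*Xc$. For non-adaptive contributions, the view has exactly the guarantee of a Gaussian mechanism with noise level $\sigma$ and squared sensitivity
\[
 \Delta_T^{(d)}(j\to\cO)^2:=\Qd_d(M)
\]
\citep[Section~3 and Appendix~B]{kk}. That appendix, building on \citet{bellet}, also treats contributions that depend on the data and the released view. Gradients evaluated at unobserved states are outside its scope and ours.

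\section{Finite-Time Sensitivity and the Symbol}\label{sec:finite}

Throughout, $T\ge2$ and $N:=T-1$. Write $A=W_{\cH\cH}$ and $C=W_{\cO\cH}$. Then $\|A\|\le1$, and $A$ has spectral radius below one by irreducibility. Let $J$ be the coordinate projection of $\mathbb C^{\cO}$ onto $\cO\setminus\cK$, and let $V=\ker\bigl((I-J)C\bigr)\subseteq\mathbb C^\cH$. For $z\in\mathbb C$, set
\[
 L(z)x:=\bigl((I-zA)x,\ Cx\bigr)\in\mathbb C^\cH\oplus\mathbb C^\cO=\mathbb C^n,\qquad x\in V.
\]
We define the \emph{symbol} on the closed unit disk, and its peak on the circle, by
\begin{equation}\label{eq:symbol}
 \mu_j(z):=\min_{x\in V}\|e_j-L(z)x\|^2,\qquad \ms:=\max_{|z|=1}\mu_j(z).
\end{equation}
The \emph{time scale} $\tau$ is the smallest number $\tau\ge1$ such that $\|x\|\le\tau\|L(z)x\|$ for all $x\in V$ and $|z|=1$. The next lemma collects the formulas that we need. We use the convention $0/0=0$.

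\begin{lem}\label{lem:formulas}
Parts (a)--(c) hold without symmetry of $W$.
\begin{enumerate}\itemsep1pt
\item[(a)] The last row and column of $M$ vanish. Its leading $N\times N$ block $M_N$ satisfies, with $\delta_{-1}=0$,
\begin{equation}\label{eq:primal}
 c^*M_Nc=\min_{\delta_0,\dots,\delta_{N-1}\in V}\ \sum_{t=0}^{N-1}\bigl(\|c_te_j-\delta_t+A\delta_{t-1}\|^2+\|C\delta_t\|^2\bigr).
\end{equation}
\item[(b)] For $y_1,\dots,y_N\in\mathbb C^\cO$, let $p_0=0$, $p_s=A^\top p_{s-1}+C^\top y_s$ and $\cE(y)=\sum_{s=1}^N(\|p_s\|^2+\|Jy_s\|^2)$. Then
\begin{equation}\label{eq:dual}
 \lambda_{\max}(M_N)=\max_y\frac{\sum_s|p_s(j)|^2}{\cE(y)},\qquad
 \Qd_2(M_N)=\max_y\frac{\bigl(\sum_s|p_s(j)|\bigr)^2}{\cE(y)}.
\end{equation}
Restricting the second maximum to real $y$ gives $\Qd_1(M_N)$.
\item[(c)] With $h=(I-zA^\top)^{-1}C^\top y$,
\begin{equation}\label{eq:symboldual}
 \mu_j(z)=\mu_j(\bar z)=\max_{y\in\mathbb C^\cO}\frac{|h_j|^2}{\|h\|^2+\|Jy\|^2}.
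\end{equation}
Moreover, $1/(n-|\cK|)\le\mu_j(1)\le\ms\le1$.
\item[(d)] If $W$ is symmetric and $\gamma>0$, then $\tau\le\gamma^{-1}\sqrt{n/m}$. If also $\cO=\{i\}$ and $\cK=\emptyset$, then $\mu_j(e^{\mathrm i\theta})$ is the symbol $\mu_{ij}(\theta)$ of \eqref{eq:kk}.
\end{enumerate}
\end{lem}

Let $\Toep_N(\mu_j)$ be the real symmetric Toeplitz matrix with quadratic form
\[
 c^*\Toep_N(\mu_j)c=\frac1{2\pi}\int_{-\pi}^\pi\mu_j(e^{\mathrm i\theta})\,|\hat c(e^{\mathrm i\theta})|^2\,\mathrm d\theta,\qquad \hat c(z)=\sum\nolimits_tc_tz^t.
\]
\citet[Proposition~3]{kk} compare the sensitivity matrix with a Toeplitz matrix up to an additive correction. The following comparison needs no correction.

\begin{prop}\label{prop:two}
For every symmetric $W$, all $\cK\subseteq\cO$, every $j\in\cH$ and every $N\ge1$,
\[
 M_N\preceq2\,\Toep_N(\mu_j).
\]
\end{prop}

\section{Exact Rates and Conditions for Centralized Guarantees}\label{sec:main}

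\para{Motivation.} Noise is calibrated for a given number of rounds, so a growth rate is useful only together with finite-time bounds. Our main result provides both.

\begin{thm}\label{thm:main}
Let $W$ be symmetric, $\cK\subseteq\cO$ and $j\notin\cO$. For every $d\ge1$ the limit $\kappa_d:=\lim_{T\to\infty}\Delta_T^{(d)}(j\to\cO)^2/T$ exists, and for every $T=N+1\ge2$,
\begin{equation}\label{eq:main}
 -44\,\ms\tau\log\frac4{\ms}\ \le\ \Delta_T^{(d)}(j\to\cO)^2-N\kappa_d\ \le\ \min\bigl\{N\kappa_d,\ 64\,\ms\tau\bigr\}.
\end{equation}
The rate satisfies
\begin{equation}\label{eq:rates}
 \kappa_d=\ms\quad(d\ge2),\qquad
 \max\Bigl\{\mu_j(1),\ \mu_j(-1),\ \frac8{\pi^2}\ms\Bigr\}\le\kappa_1\le\ms.
\end{equation}
\end{thm}

In particular, $\kappa_d\le\sup_T\Delta_T^{(d)}(j\to\cO)^2/T\le2\kappa_d$. The privacy cost per round is never more than twice its long-run value.

\para{Proof on a high level.} If $\delta$ in \eqref{eq:primal} ranges over all integer times, the minimum is exactly $c^*\Toep_N(\mu_j)c$. To make the two-sided minimizer vanish before time zero, we subtract its past together with the mirror image of that past. By symmetry, the mirror image has no more energy than the past. By orthogonality, the past then carries at most half of the total cost, which gives the factor two. The additive terms come from continuing the underlying projector analytically to an annulus of width of order $1/\tau$. Appendix~\ref{app:main} has the details.

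\medskip
Against an observer who knows the noise of $\cK$, a trusted aggregator has squared sensitivity $T/n'$, where $n'=n-|\cK|$. Lemma~\ref{lem:formulas}(c),(d) and Theorem~\ref{thm:main} immediately give the following.

\begin{cor}\label{cor:central}
Always $\kappa_d\ge1/n'$. For $d\ge2$ the following are equivalent:
\begin{enumerate}\itemsep0pt
\item[(i)] the symbol condition $\ms\le1/n'$ holds;
\item[(ii)] $\Delta_T^{(d)}(j\to\cO)^2=T/n'+O(1)$;
\item[(iii)] $\liminf_T\Delta_T^{(d)}(j\to\cO)^2/T\le1/n'$.
\end{enumerate}
If (i) holds with $\cK=\emptyset$ and $\gamma>0$, then for all $d\ge1$ and $T\ge2$,
\[
 -\frac{44\log(4n)}{\gamma\sqrt{mn}}\ \le\ \Delta_T^{(d)}(j\to\cO)^2-\frac Nn\ \le\ \min\Bigl\{\frac Nn,\ \frac{64}{\gamma\sqrt{mn}}\Bigr\}.
\]
\end{cor}

\para{Short horizons.} For $T$ below the time scale $\tau$, the lower bound in \eqref{eq:main} is vacuous. A common noise level must protect the most exposed target, and for that target we have matching bounds at every horizon. Define
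\[
 \bar\mu(r):=\max_{j\in\cH}\ \max_{|z|=r}\mu_j(z),\qquad 0<r\le1.
\]

\begin{thm}\label{thm:horizon}
For every symmetric $W$, all $\cK\subseteq\cO$, every $d\ge1$ and every $T=N+1\ge2$,
\[
 \frac1{34}\,N\,\bar\mu(e^{-1/N})\ \le\ \max_{j\in\cH}\Delta_T^{(d)}(j\to\cO)^2\ \le\ 15\,N\,\bar\mu(e^{-1/N}).
\]
\end{thm}

\para{Scalar contributions.} A unit vector in the plane can rotate at any frequency, whereas a sign cannot. We determine exactly when the upper slope of \eqref{eq:kk} is attained for $d=1$, and show that the restriction $d\ge2$ in Corollary~\ref{cor:central} is needed.

\begin{prop}\label{prop:scalar}
\begin{enumerate}\itemsep1pt
\item[(a)] We have $\kappa_1=\ms$ if and only if some periodic sequence of signs is a linear combination of sequences $(\zeta^t)_{t\in\mathbb Z}$ with $|\zeta|=1$ and $\mu_j(\zeta)=\ms$.
\item[(b)] Consider the three-node path $j-i-k$ with $W_{ij}=1/2$, $W_{ik}=3/8$, $\cO=\{i\}$ and $\cK=\emptyset$. Then $\kappa_1=1/3<\ms$. Thus the scalar sensitivity has the centralized rate although the symbol condition fails.
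\end{enumerate}
\end{prop}

\para{Sharpness.} The constant in Proposition~\ref{prop:two} cannot be lowered, and neither additive term in \eqref{eq:main} can be reduced by more than a constant factor in general.

\begin{prop}\label{prop:sharp}
Let $\cK=\emptyset$.
\begin{enumerate}\itemsep1pt
\item[(a)] For every $\epsilon>0$ and all large $n$, there are a symmetric $W$, an observer $i$ and a target $j$ with $\ms=1/n$ and $\tau\le2\sqrt n$ such that
\[
 \sup_N\lambda_{\max}(M_N)\ge\frac{2-\epsilon}n,\qquad
 \Delta_T^{(1)}(j\to i)^2\ge\Bigl(\frac74-\epsilon\Bigr)\frac Nn\quad\text{at }N=\Bigl\lceil\tfrac32\sqrt n\Bigr\rceil.
\]
\item[(b)] For arbitrarily large $n$, there are a symmetric $W$, a set $\cO$ and a target $j$ with $\tau\le24$ such that $\Delta_T^{(d)}(j\to\cO)=0$ at $N=\log_2(n+1)-2$.
\end{enumerate}
\end{prop}

In (a), the excess over $N\kappa_d$ is of order $\ms\tau$. In (b), $\log(4/\ms)\le\log(4n)=O(N)$, so the deficit $N\kappa_d$ is of order $\ms\tau\log(4/\ms)$ and is not $O(\ms\tau)$.

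\para{Directed networks.} The exact rate survives without symmetry, but the universal factor does not.

\begin{prop}\label{prop:directed}
For every irreducible doubly stochastic $W$, we have $\Delta_T^{(d)}(j\to\cO)^2=T\kappa_d+O(1)$ with rates satisfying \eqref{eq:rates}. For the directed $n$-cycle with $\cO=\{i\}$, $\cK=\emptyset$ and $W_{ij}=1$, we have $\kappa_d=1/n$ but $\Delta_2^{(d)}(j\to i)^2=1/2$.
\end{prop}

\section{Degree Threshold for Centralized Guarantees}\label{sec:degree}

\para{Setup.} We return to one observer and $\cK=\emptyset$. Following \citet{kk}, let $\mu_W^{\max}$ be the largest value of $\ms$ over all pairs $i\ne j$. By Theorem~\ref{thm:main}, it is the exact worst-case rate for vector contributions. The symbol condition holds for all pairs precisely when $\mu_W^{\max}=1/n$.

\begin{thm}\label{thm:degree}
\begin{enumerate}\itemsep1pt
\item[(a)] Every symmetric gossip matrix on a connected graph of maximum degree $d_{\max}$ satisfies
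\[
 \mu_W^{\max}\ge\max\Bigl\{\frac1n,\ \bigl(d_{\max}+7d_{\max}^{3/4}\bigr)^{-2}\Bigr\}.
\]
\item[(b)] Let $np/\log n\to\infty$, and give each edge $\{i,j\}$ of $G(n,p)$ the Metropolis--Hastings weight $1/(1+\max\{\deg i,\deg j\})$. With probability tending to one,
\[
 \mu_W^{\max}=(1+o(1))\max\Bigl\{\frac1n,\ \frac1{(np)^2}\Bigr\}.
\]
For fixed $\epsilon>0$, with probability tending to one, the symbol condition holds for all pairs if $p\ge(1+\epsilon)n^{-1/2}$, and fails for some pair if $p\le(1-\epsilon)n^{-1/2}$.
\end{enumerate}
\end{thm}

\para{Interpretation.} On a graph of bounded degree, no symmetric choice of weights improves on the local DP rate $\kappa=1$ by more than a constant factor for the worst pair. By \eqref{eq:rates}, this is also true for scalars. Above the threshold in (b), every pair has squared sensitivity at most $2T/n$, for all $T$ and $d$.

The bound $2T\mu_W^{\max}$ can also replace $T\mu_W^{\max}+B_W$, where $B_W=\max_{i\neq j}B_{ij}$, in the noise calibration of \citet[Theorem~7]{kk}. This deletes both terms containing $B_W$ from their excess-risk bound. Their caveat about gradients at unobserved states still applies.

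\section{Conclusions}

For symmetric gossip, the Toeplitz symbol gives the exact growth rate of the vector sensitivity and bounds the sensitivity from the first round on. Its values inside the disk describe the worst target at each horizon, and matching a trusted aggregator for all pairs takes degree about $\sqrt n$. Some questions remain open. The best universal constant in $\Delta_T^2\le\mathrm{const}\cdot T\kappa_d$ lies in $[7/4,2]$, and we have not determined it. We have no closed form for $\kappa_1$ in general. Our analysis does not address changing topologies or contributions computed from unobserved states.

\appendix

\section{Proof of Lemma~\ref{lem:formulas}}

\begin{proof}
(a) View $w$ in \eqref{eq:M} as a sequence of vectors $w_t\in\mathbb C^n$ that vanish on $\cK$. Put $\delta_t=W\delta_{t-1}+c_te_j-w_t$ with $\delta_{-1}=0$. The constraint in \eqref{eq:M} says that $\delta_0,\dots,\delta_N$ vanish on $\cO$. In that case
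\[
 w_t|_\cH=c_te_j-\delta_t+A\delta_{t-1},\qquad w_t|_\cO=C\delta_{t-1}.
\]
Conversely, any $\delta_0,\dots,\delta_N\in\mathbb C^\cH$ define $w$ by these formulas, and $w$ vanishes on $\cK$ exactly when $\delta_0,\dots,\delta_{N-1}\in V$. The vector $\delta_N$ is free and occurs only in $w_N|_\cH$, which it can cancel. What remains is \eqref{eq:primal}, and it does not involve $c_N$.

(b) Work in $(\mathbb C^\cH\oplus\operatorname{ran}J)^N$. By (a), $c^*M_Nc$ is the squared distance from $c\otimes e_j$ to the subspace of sequences $(\delta_t-A\delta_{t-1},C\delta_t)_t$ with $\delta_t\in V$. A sequence $(\tilde p_t,o_t)_t$ is orthogonal to this subspace if and only if, with $\tilde p_N=0$,
\[
 \tilde p_t-A^\top\tilde p_{t+1}+C^\top o_t\in V^\perp=\operatorname{ran}\bigl(C^\top(I-J)\bigr)\qquad(0\le t<N).
\]
With $s=N-t$, the orthogonal complement therefore consists of the sequences $(p_s,-Jy_s)_s$. Hence $c^*M_Nc=\max_y|\sum_s\overline{c_{N-s}}\,p_s(j)|^2/\cE(y)$. Maximizing over $\|c\|\le1$, or over $\|c\|_\infty\le1$, gives \eqref{eq:dual}. The same argument works over the reals.

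(c) All matrices are real, so $\mu_j(z)=\mu_j(\bar z)$. As in (b), the orthogonal complement of $L(\bar z)V$ in $\mathbb C^\cH\oplus\operatorname{ran}J$ is $\{(h,-Jy):(I-zA^\top)h=C^\top y\}$. This gives \eqref{eq:symboldual}. The columns of $W$ sum to one, so $z=1$ and $y=\one$ give $h=\one$ and the ratio $1/(n-|\cK|)$. Taking $x=0$ in \eqref{eq:symbol} gives $\mu_j\le1$.

(d) For symmetric $A$ and $|z|=1$, the quantity $\|L(z)x\|^2$ is affine in $\operatorname{Re}z$, so it is smallest at $z=1$ or $z=-1$. Extend $x$ by zero on $\cO$. Then $\|Px\|^2\le(1-m/n)\|x\|^2$ by Cauchy--Schwarz, and
\[
 \|L(\pm1)x\|=\|(I\mp W)x\|\ge\gamma\|(I-P)x\|\ge\gamma\sqrt{m/n}\,\|x\|.
\]
Now let $\cO=\{i\}$, $\cK=\emptyset$, $0<|z|\le1$, $z\ne1$ and $g=(I-zW)^{-1}e_i$. The rows of $(I-zW)g=e_i$ in $\cH$ give $g_\cH=zg_ih$, where $h$ corresponds to $y=1$. In particular $g_i\neq0$, and
\begin{equation}\label{eq:green}
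 \mu_j(z)=\frac{|h_j|^2}{1+\|h\|^2}=\frac{|g_j|^2}{|z|^2|g_i|^2+\|g_\cH\|^2}.
\end{equation}
For $|z|=1$ this is $|g_j|^2/\|g\|^2$, the symbol of \citet{kk}. Continuity covers $z=1$.
\end{proof}

\section{Reflection Analysis and Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Proof strategy.} We compare \eqref{eq:primal} with a projection problem on the whole time axis. The two values differ by at most a constant times the mass that the projection moves outside $[0,N)$ (Section~\ref{app:reflection}). We bound this mass in Section~\ref{app:decay} and find the growth of the Toeplitz problem in Section~\ref{app:growth}. Symmetry enters only through the value of
\[
 \chi:=\begin{cases}1&\text{if }A=A^\top,\\ \sum_{k\ge1}\|A^k\|^2&\text{otherwise,}\end{cases}
\]
so we allow nonsymmetric $W$ in this appendix.

\subsection{Reflection in Time}\label{app:reflection}

In this subsection, $A$ and $C$ may be any real matrices such that $\|A\|\le1$ and $A$ has spectral radius below one. Define $\cL:\ell^2(\mathbb Z;V)\to\ell^2(\mathbb Z;\mathbb C^n)$ by
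\[
 (\cL\delta)_t=(\delta_t-A\delta_{t-1},\ C\delta_t).
\]
Under the transform $\hat\delta(z)=\sum_t\delta_tz^t$, this is multiplication by $L(z)$. It is bounded below and hence has closed range. Let $\Pi$ be the orthogonal projector onto $(\operatorname{ran}\cL)^\perp$. It acts at each point $z$ of the unit circle as the orthogonal projector $\Pi(z)$ onto $(L(z)V)^\perp$. For $c\in\mathbb C^N$, extended by zero, Parseval's identity gives
\begin{equation}\label{eq:parseval}
 \|\Pi(c\otimes e_j)\|^2=c^*\Toep_N(\mu_j)c.
\end{equation}
We write $u_{<k}$ and $u_{\ge k}$ for the restrictions of a sequence to $t<k$ and $t\ge k$.

\begin{lem}[Extension]\label{lem:extension}
For every $\delta\in\ell^2(\mathbb Z;V)$ there is $\eta\in\ell^2(\mathbb Z;V)$ with $\eta_{<0}=\delta_{<0}$ and $\|(\cL\eta)_{\ge0}\|^2\le\chi\|(\cL\eta)_{<0}\|^2$.
\end{lem}

\begin{proof}
If $A=A^\top$, set $\eta_t=\delta_{-2-t}$ for $t\ge0$. This formula also holds at $t=-1$. Therefore
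\begin{align*}
 \|(\cL\eta)_{\ge0}\|^2&=\sum_{s<0}\bigl(\|\delta_{s-1}-A\delta_s\|^2+\|C\delta_{s-1}\|^2\bigr),\\
 \|(\cL\eta)_{<0}\|^2&=\sum_{s<0}\bigl(\|\delta_s-A\delta_{s-1}\|^2+\|C\delta_s\|^2\bigr).
\end{align*}
The cross terms of the two summands agree, since $A$ is symmetric. Their difference is thus $\phi(\delta_{s-1})-\phi(\delta_s)$, where $\phi(x)=\|x\|^2-\|Ax\|^2+\|Cx\|^2\ge0$. The sum telescopes to $-\phi(\delta_{-1})\le0$.

If $A\ne A^\top$, set $\eta_{\ge0}=0$. Then $\|(\cL\eta)_{\ge0}\|=\|A\delta_{-1}\|$. The claim follows from $A\delta_{-1}=\sum_{k\ge1}A^k(\delta_{-k}-A\delta_{-k-1})$ and Cauchy--Schwarz.
\end{proof}

\begin{lem}[One-sided correction]\label{lem:onesided}
Let $f\in\ell^2(\mathbb Z;\mathbb C^n)$ be supported on $t\ge k$, and let $u=\Pi f$. There is $\delta'\in\ell^2(\mathbb Z;V)$, supported on $t\ge k$, with
\[
 \|f-\cL\delta'\|^2\le\|u\|^2+(1+\chi)\|u_{<k}\|^2\le(1+\chi)\|u\|^2.
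\]
\end{lem}

\begin{proof}
By shift invariance, take $k=0$. Write $u=f-\cL\delta$ and let $\eta$ be given by Lemma~\ref{lem:extension}. Since $f_{<0}=0$, we have $(\cL\eta)_{<0}=(\cL\delta)_{<0}=-u_{<0}$. The sequence $\delta'=\delta-\eta$ is supported on $t\ge0$. As $u\perp\cL\eta$,
\[
 \|f-\cL\delta'\|^2=\|u\|^2+\|\cL\eta\|^2\le\|u\|^2+(1+\chi)\|u_{<0}\|^2.
\]
Splitting $\langle u,\cL\eta\rangle=0$ at time zero gives
\[
 \|u_{<0}\|^2=\langle u_{\ge0},(\cL\eta)_{\ge0}\rangle\le\sqrt\chi\,\|u_{\ge0}\|\,\|u_{<0}\|.
\]
Hence $\|u_{<0}\|^2\le\chi\|u_{\ge0}\|^2$, that is, $(1+\chi)\|u_{<0}\|^2\le\chi\|u\|^2$.
\end{proof}

\begin{lem}[Sandwich]\label{lem:sandwich}
For $c\in\mathbb C^N$ and $u=\Pi(c\otimes e_j)$,
\[
 \|u\|^2-(1+\chi)\|u_{\ge N}\|^2\le c^*M_Nc\le\|u\|^2+(1+\chi)\|u_{<0}\|^2\le(1+\chi)\|u\|^2.
\]
\end{lem}

\begin{proof}
Let $f=c\otimes e_j$. For the upper bounds, apply Lemma~\ref{lem:onesided} with $k=0$ and use $\delta'_0,\dots,\delta'_{N-1}$ in \eqref{eq:primal}.

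For the lower bound, extend a minimizer $\delta$ of \eqref{eq:primal} by zero. Then $f-\cL\delta=w+g$, where $w$ is supported on $[0,N)$, $\|w\|^2=c^*M_Nc$, and $g$ is supported on $t\ge N$. Lemma~\ref{lem:onesided}, applied to $g$ with $k=N$, gives $g'\in g+\operatorname{ran}\cL$ supported on $t\ge N$ with $\|g'\|^2\le(1+\chi)\|\Pi g\|^2$. Thus
\[
 |\langle u,\Pi g\rangle|=|\langle u,g'\rangle|\le\sqrt{1+\chi}\,\|u_{\ge N}\|\,\|\Pi g\|.
\]
Since $\Pi w=u-\Pi g$, completing the square yields
\[
 \|w\|^2\ge\|u\|^2-2|\langle u,\Pi g\rangle|+\|\Pi g\|^2\ge\|u\|^2-(1+\chi)\|u_{\ge N}\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Combine Lemma~\ref{lem:sandwich} for $\chi=1$ with \eqref{eq:parseval}.
\end{proof}

\subsection{Decay of the Projection}\label{app:decay}

For $0<|z|<1$, the input $y_s=z^{-s}y$ in Lemma~\ref{lem:formulas}(b) produces
\begin{equation}\label{eq:test}
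 p_s=z^{-s}h-(A^\top)^sh,\qquad h=(I-zA^\top)^{-1}C^\top y,
\end{equation}
as one checks by substitution.

\begin{lem}[Maximum principle]\label{lem:max}
For $0<|z|<1$, we have $\mu_j(z)\le\sup_N\lambda_{\max}(M_N)\le(1+\chi)\ms$.
\end{lem}

\begin{proof}
We may assume $\mu_j(z)>0$. Let $y$ attain \eqref{eq:symboldual}. The first term in \eqref{eq:test} grows geometrically and the second is bounded. Hence the first ratio in \eqref{eq:dual} tends to $\mu_j(z)$ as $N\to\infty$. The second inequality follows from Lemma~\ref{lem:sandwich} and $\Toep_N(\mu_j)\preceq\ms I$.
\end{proof}

Represent $L(z)$ as an $n\times\dim V$ matrix, using a real orthonormal basis of $V$. On the unit circle $L(z)^*=L(1/z)^\top$, so $\Pi(z)$ has the rational continuation
\[
 \Pi(z)=I-L(z)\bigl(L(1/z)^\top L(z)\bigr)^{-1}L(1/z)^\top,
\]
with $\Pi(z)=I$ if $V=\{0\}$. It is idempotent and satisfies $\Pi(z)L(z)=0$. In particular, $\mu_j(z)=e_j^\top\Pi(z)e_j$ is real-analytic on the circle. Put
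\[
 K(s):=\max_{|z|=e^s}\|\Pi(z)e_j\|^2,\qquad s_0:=\frac1{8\tau},\qquad \Lambda:=\log\frac4{\ms}>1.
\]

\begin{lem}\label{lem:annulus}
The function $\Pi(z)$ has no poles in $e^{-s_0}\le|z|\le e^{s_0}$, and
\[
 K(-s_0)\le4(1+\chi)\ms,\qquad K(\pm s_0/\Lambda)\le e\ms.
\]
\end{lem}

\begin{proof}
We first show that $\|\Pi(z)\|\le2$ on this annulus, which is clear if $V=\{0\}$. Otherwise write $z=e^s\zeta$ with $|\zeta|=1$, and take the polar decomposition $L(\zeta)=US$, where $U^*U=I$ and $S\succeq\tau^{-1}I$. Set $X=L(z)S^{-1}$ and $Y=S^{-1}L(1/z)^\top$. Since $\|A\|\le1$ and $\tau\ge1$,
\[
 \max\{\|X-U\|,\|Y-U^*\|\}\le\tau(e^{s_0}-1)\le e^{1/8}-1.
\]
Thus $\|YX-I\|\le e^{1/4}-1<1$, so $YX$ is invertible and
\[
 \|I-\Pi(z)\|=\|X(YX)^{-1}Y\|\le\frac{e^{1/4}}{2-e^{1/4}}<2.
\]
An idempotent $E\notin\{0,I\}$ on a Hilbert space satisfies $\|E\|=\|I-E\|$~\citep{szyld}. As $0<\dim V<n$, this gives $\|\Pi(z)\|\le2$.

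For every $x\in V$ we have $\Pi(z)e_j=\Pi(z)(e_j-L(z)x)$. On $|z|=e^{-s_0}$, therefore, $\|\Pi(z)e_j\|^2\le4\mu_j(z)$, and Lemma~\ref{lem:max} gives the first claim. By Hadamard's three-circle theorem, $\log K$ is convex. Since $K(0)=\ms$ and $K(\pm s_0)\le4$, we get $K(\pm s_0/\Lambda)\le\ms(4/\ms)^{1/\Lambda}=e\ms$.
\end{proof}

For a finitely supported sequence $c_t\in\mathbb R^d$, let $u[c]$ denote $\Pi(c\otimes e_j)$ applied to each of the $d$ coordinates. Squared norms and inner products are summed over these coordinates.

\begin{lem}\label{lem:tails}
Let $c,c'$ be finitely supported, with $\|c_t\|,\|c'_t\|\le1$. Suppose $c$ is supported on $t<k$ and $c'$ on $t\ge k$. Then
\[
 \|u[c']_{<k}\|^2\le16(1+\chi)\ms\tau,\qquad
 \max\bigl\{\|u[c]_{\ge k}\|^2,\ |\langle u[c],u[c']\rangle|\bigr\}\le11\ms\tau\Lambda.
\]
\end{lem}

\begin{proof}
Take $k=0$. For any finitely supported $b$, the transform of $u[b]$ is $\Pi(z)e_j\hat b(z)$, which is analytic on the closed annulus. Parseval's identity on $|z|=e^s$ gives
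\[
 \sum_te^{2st}\|u[b]_t\|^2\le K(s)\sum_te^{2st}\|b_t\|^2\qquad(|s|\le s_0).
\]
For $0<s\le s_0$, summing the geometric series yields
\[
 \sum_te^{2st}\|u[c]_t\|^2\le\frac{K(s)}{e^{2s}-1},\qquad
 \sum_te^{-2st}\|u[c']_t\|^2\le\frac{K(-s)}{1-e^{-2s}}.
\]
Consequently $\|u[c]_{\ge0}\|^2\le K(s)/(2s)$ and $\|u[c']_{<0}\|^2\le K(-s)/(2s)$. By Cauchy--Schwarz,
\[
 |\langle u[c],u[c']\rangle|\le\frac{\sqrt{K(s)K(-s)}}{2\sinh s}\le\frac{\sqrt{K(s)K(-s)}}{2s}.
\]
Apply Lemma~\ref{lem:annulus} with $s=s_0$ for the first claim. For the second, take $s=s_0/\Lambda$ and use $4e<11$.
\end{proof}

\subsection{Growth of the Toeplitz Problem}\label{app:growth}

We include the short proof of a known rounding inequality~\citep{avidor,briet}.

\begin{lem}\label{lem:round}
For every real $X\succeq0$, we have $\Qd_1(X)\ge\frac8{\pi^2}\Qd_2(X)$.
\end{lem}

\begin{proof}
Let $(e^{\mathrm i\phi_t})_t$ attain $\Qd_2(X)$, and put $c_t=\operatorname{sign}\cos(\phi_t+\omega)$ with $\omega$ uniform on $[0,2\pi]$. The Fourier series of the square wave gives
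\[
 \mathbb E[c_sc_t]=\frac8{\pi^2}\sum_{k\ge1\text{ odd}}\frac{\cos k(\phi_s-\phi_t)}{k^2}.
\]
Each matrix $(\cos k(\phi_s-\phi_t))_{s,t}$ is positive semidefinite, so $\mathbb E[c^\top Xc]$ is at least its $k=1$ term.
\end{proof}

\begin{lem}\label{lem:fekete}
Let $a_N=\Qd_d(\Toep_N(\mu_j))$. The limit $\kappa_d=\lim_Na_N/N$ exists and satisfies \eqref{eq:rates}. For every $N\ge1$,
\[
 N\kappa_d-22\ms\tau\Lambda\le a_N\le N\kappa_d.
\]
\end{lem}

\begin{proof}
By \eqref{eq:parseval} and shift invariance, $a_N$ is the maximum of $\|u[c]\|^2$ over admissible $c$ supported on any given interval of length $N$. Place maximizers for $a_N$ and $a_{N'}$ on consecutive intervals, and negate the second if the cross term is negative. This proves the first inequality in
\[
 a_N+a_{N'}\le a_{N+N'}\le a_N+a_{N'}+22\ms\tau\Lambda.
\]
The second follows by splitting a maximizer for $a_{N+N'}$ and applying Lemma~\ref{lem:tails}. Thus $a_N$ is superadditive and $a_N+22\ms\tau\Lambda$ is subadditive. Fekete's lemma gives the limit and both bounds.

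Clearly $a_N\le N\ms$. For $|\zeta|=1$ and $c_t=\zeta^{-t}$, the function $|\hat c|^2/N$ is the Fej\'er kernel centered at $\zeta$, so $c^*\Toep_N(\mu_j)c/N\to\mu_j(\zeta)$. This sequence is admissible for every $\zeta$ when $d\ge2$, and for $\zeta=\pm1$ when $d=1$. Together with Lemma~\ref{lem:round}, this proves \eqref{eq:rates}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:directed}}

\begin{proof}
Sum Lemma~\ref{lem:sandwich} over the $d$ coordinates, bound the tails by Lemma~\ref{lem:tails}, and maximize over $c$. This gives
\[
 a_N-11(1+\chi)\ms\tau\Lambda\le\Qd_d(M_N)\le\min\bigl\{(1+\chi)a_N,\ a_N+16(1+\chi)^2\ms\tau\bigr\}.
\]
By Lemma~\ref{lem:fekete}, $\Delta_T^{(d)}(j\to\cO)^2=\Qd_d(M_N)=T\kappa_d+O(1)$, with rates satisfying \eqref{eq:rates}. For symmetric $W$ we have $\chi=1$, and the same two displays give \eqref{eq:main}.

For the directed cycle, the vector $h$ in \eqref{eq:symboldual} with $y=1$ has entries $1,z,\dots,z^{n-2}$. Hence $\mu_j=1/n$ on the unit circle. For $N=1$ we have $p_1=y_1e_j$, so \eqref{eq:dual} gives $M_1=1/2$.
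\end{proof}

\section{Proof of Theorem~\ref{thm:horizon}}

\begin{proof}
Let $r=e^{-1/N}$.

\emph{Upper bound.} The pair $(rA,C)$ satisfies the assumptions of Section~\ref{app:reflection} with $\chi=1$, and its symbol at $|\zeta|=1$ is $\mu_j(r\zeta)$. By Lemma~\ref{lem:sandwich}, the matrix that \eqref{eq:primal} defines for this pair has largest eigenvalue at most $2\bar\mu(r)$. The derivation of \eqref{eq:dual} from \eqref{eq:primal} applies to this pair as well. If $(p_s,y_s)$ obeys the recursion of Lemma~\ref{lem:formulas}(b) for $(A,C)$, then $(r^sp_s,r^sy_s)$ obeys it for $(rA,C)$. Hence
\[
 \sum_{s=1}^N|p_s(j)|^2\le e^2\sum_{s=1}^Nr^{2s}|p_s(j)|^2
 \le2e^2\bar\mu(r)\sum_{s=1}^Nr^{2s}\bigl(\|p_s\|^2+\|Jy_s\|^2\bigr)\le15\,\bar\mu(r)\,\cE(y).
\]
Thus $\Qd_d(M_N)\le N\lambda_{\max}(M_N)\le15N\bar\mu(r)$ for every target.

\emph{Lower bound.} Choose $j$, $z$ with $|z|=r$, and $y$ for which the ratio in \eqref{eq:symboldual} equals $\bar\mu(r)$. Maximality in $j$ means that $|h_j|=\|h\|_\infty$. The matrix $A$ is a contraction in both $\ell^\infty$ and $\ell^2$, so the trajectory \eqref{eq:test} satisfies
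\[
 |p_s(j)|\ge(e^{s/N}-1)|h_j|,\qquad
 \|p_s\|^2+\|Jy_s\|^2\le(e+1)^2\bigl(\|h\|^2+\|Jy\|^2\bigr)
\]
for $1\le s\le N$. Also $\sum_{s=1}^N(e^{s/N}-1)\ge N\int_0^1(e^x-1)\,\mathrm dx=(e-2)N$. By \eqref{eq:dual} and Lemma~\ref{lem:round},
\[
 \Qd_d(M_N)\ge\frac8{\pi^2}\Qd_2(M_N)\ge\frac{8(e-2)^2}{\pi^2(e+1)^2}\,N\bar\mu(r)\ge\frac{N\bar\mu(r)}{34}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:scalar}}

\begin{proof}
(a) Let $c_t=\sum_\zeta\alpha_\zeta\zeta^t$ be a periodic sign sequence, so that $\sum|\alpha_\zeta|^2=1$. Its autocorrelation at lag $k$ is $\sum|\alpha_\zeta|^2\zeta^k$, and the Fourier coefficients of $\mu_j$ are absolutely summable. Its restrictions to $[0,N)$ therefore satisfy $c^\top\Toep_N(\mu_j)c/N\to\sum|\alpha_\zeta|^2\mu_j(\zeta)$. This proves sufficiency.

Conversely, suppose $\kappa_1=\ms$. If $\mu_j$ is constant on the circle, take $c_t=1$. Otherwise the real-analytic function $\ms-\mu_j\ge0$ has finitely many zeros there, each of finite order. So there is a nonzero polynomial $\hat q$, of some degree $k\ge1$, whose roots are all maximizers of $\mu_j$ and which satisfies $|\hat q|^2\le\ms-\mu_j$ on the circle. Let $c\in\{\pm1\}^N$ attain $a_N$, and extend it by zero. By Parseval's identity and Lemma~\ref{lem:fekete},
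\[
 \|q*c\|^2\le N\ms-a_N\le22\ms\tau\Lambda.
\]
The entries of $q*c$ lie in a finite set independent of $N$, so boundedly many of them are nonzero. For large $N$, then, $c$ obeys the order-$k$ recurrence $q*c=0$ on a subinterval of $[0,N)$ of length greater than $2^k+k$. Two windows of length $k$ in this subinterval coincide. Repeating the segment between their starting points gives a periodic sign sequence that solves the recurrence on $\mathbb Z$. Each component $\zeta^t$ in its Fourier expansion has $\hat q(\bar\zeta)=0$, and hence $\mu_j(\zeta)=\ms$.

(b) Put $x=|1-e^{\mathrm i\theta}|^2\in[0,4]$. In \eqref{eq:green} we have $|h_j|^2=1/(1+2x)$ and $|h_k|^2=9/(9+40x)$. Thus
\[
 \mu_j-\frac13=\frac{4x-80x^2}{3(27+116x+80x^2)},
\]
which is positive for $0<x<1/20$. So $\ms>1/3$. On the other hand,
\[
 \frac13+\frac{x(2-x)}{40}-\mu_j=\frac{x\,\bigl[2+x(3815+132x-240x^2)\bigr]}{120(27+116x+80x^2)}\ge0,
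\]
because the concave quadratic $3815+132x-240x^2$ is positive at $0$ and at $4$. Since $x(2-x)/2=2\cos\theta-\cos2\theta-1$, every $c\in\{\pm1\}^N$ with $N\ge3$ satisfies
\[
 c^\top\Toep_N(\mu_j)c\le\frac N3+\frac1{20}\Bigl(2\sum_{t=0}^{N-2}c_tc_{t+1}-\sum_{t=0}^{N-3}c_tc_{t+2}-N\Bigr).
\]
Signs obey the triangle inequalities $c_tc_{t+1}+c_{t+1}c_{t+2}-c_tc_{t+2}\le1$, which \citet{kk} use in their numerical bounds. Adding these for $0\le t\le N-3$, together with $c_0c_1\le1$ and $c_{N-2}c_{N-1}\le1$, shows that the bracket is nonpositive. Hence $\kappa_1\le1/3=\mu_j(1)\le\kappa_1$.
\end{proof}

\section{Proofs for Section~\ref{sec:degree}}

\subsection{The Degree Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:degree}(a)]
The bound $1/n$ is Lemma~\ref{lem:formulas}(c). Let $w=W_{ij}$ be the largest off-diagonal entry of $W$, and take $i$ as observer and $j$ as target. Put $k=\min\{d_{\max},1/w\}\ge1$. The off-diagonal entries of each row sum to at most $kw\le1$. With $b=C^\top$ and $\beta=\|b\|$, it follows that
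\[
 1-W_{jj}\le kw,\qquad \beta\le\sqrt k\,w\le k^{-1/2}.
\]
Let $h(z)=(I-zA)^{-1}b$ and $\psi(z)=1+2\beta/(1-z^2)$. For $z=e^{\mathrm i\theta}\ne\pm1$, symmetry of $A$ gives $\|h(z)\|\le\beta/|\sin\theta|$. Since $2/(1-z^2)=1+\mathrm i\cot\theta$,
\[
 |\psi(z)|^2=1+2\beta+\beta^2/\sin^2\theta\ge1+\|h(z)\|^2.
\]
The function $h_j/\psi=h_j\cdot(1-z^2)/(1+2\beta-z^2)$ is analytic on the closed disk. By \eqref{eq:green} its modulus is at most $\sqrt{\ms}$ on the circle, and hence also inside.

Evaluate it at $r=1/(1+s)$ with $s=k^{3/4}w$. As $A$ and $b$ are nonnegative,
\[
 h_j(r)\ge\frac w{1-rW_{jj}}\ge\frac w{s+kw}=\frac1{k+k^{3/4}}.
\]
Also $1/(1-r^2)\le1+1/(2s)$, so $\psi(r)\le1+2\beta+\beta/s\le1+2k^{-1/2}+k^{-1/4}$. Therefore
\[
 (\ms)^{-1/2}\le\frac{\psi(r)}{h_j(r)}\le k+2k^{3/4}+3k^{1/2}+2k^{1/4}\le d_{\max}+7d_{\max}^{3/4}.\qedhere
\]
\end{proof}

\subsection{Rapidly Mixing Graphs}

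Write $R=W-P=\sum_{k\ge2}\lambda_kv_kv_k^\top$, where $v_2,\dots,v_n$ is an orthonormal eigenbasis of $\one^\perp$. For $i\ne j$, let $r_{ij}(z)=e_i^\top(I-zR)^{-1}e_j-1/n$.

\begin{lem}\label{lem:fast}
Consider a sequence of symmetric gossip matrices with $n\to\infty$ and $\|R\|\to0$. Uniformly over observers $i$ and targets $j\neq i$,
\[
 \ms\le\frac1n+(1+o(1))\Bigl[\max_{|z|=1}|r_{ij}(z)|^2-\frac{1-o(1)}n\Bigr]_+.
\]
\end{lem}

\begin{proof}
Put $\alpha_k=(v_k)_i^2$ and $\beta_k=(v_k)_i(v_k)_j$. For $|z|=1$, \citet[Proposition~3]{kk} prove that $\mu_j(z)-1/n=|1-z|^2\Psi/s_i$, where
\[
 \Psi=|r_{ij}(z)|^2+\frac1n\sum_{k\ge2}\frac{(1+\lambda_k)\beta_k-\alpha_k}{|1-\lambda_kz|^2},\qquad
 s_i=\frac1n+|1-z|^2\sum_{k\ge2}\frac{\alpha_k}{|1-\lambda_kz|^2}.
\]
We have $\sum\alpha_k=1-1/n$, $\sum\beta_k=-1/n$ and $\sum|\beta_k|\le1$. Hence the sum in $\Psi$ is $-1+O(\|R\|)$, and $s_i\ge(1-o(1))|1-z|^2$.
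\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}(b)]
Let $\mathsf A$ be the adjacency matrix. Three standard estimates hold with probability tending to one. By Chernoff bounds, all degrees are $(1+o(1))np$, and every pair has $O(np^2+\log n)$ common neighbors. By the matrix Bernstein inequality~\citep{tropp}, $\|\mathsf A-npP\|=O(\sqrt{np\log n})=o(np)$. We work on this event.

Write $W=E+W'$, where $E$ is the diagonal part, and put $R'=W'-P$. Every edge weight is $(1+o(1))/(np)$. Thus $\|E\|=o(1)$, and the symmetric matrix $W'-\mathsf A/(np)$ has absolute row sums $o(1)$. It follows that $\|R'\|$ and $\|R\|$ are $o(1)$. In particular, the graph is connected. Uniformly in $i\ne j$,
\begin{gather*}
 |R'_{ij}|\le\frac{1+o(1)}{np},\qquad \|R'e_i\|^2=O\Bigl(\frac1{np}\Bigr),\\
 (R'^2)_{ij}=(W'^2)_{ij}+O\Bigl(\frac1n\Bigr)=O\Bigl(\frac1n\Bigr)+o\Bigl(\frac1{np}\Bigr).
\end{gather*}
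For $|z|=1$, let $G=(I-zR)^{-1}$ and $G_0=(I-zE)^{-1}$. Both are $I+o(1)$ in norm, and $G_0$ is diagonal. The resolvent identity
\[
 G=G_0+zG_0R'G_0+z^2G_0R'GR'G_0
\]
gives
\[
 |G_{ij}|\le(1+o(1))\bigl(|R'_{ij}|+|(R'^2)_{ij}|+\|G-I\|\,\|R'e_i\|\,\|R'e_j\|\bigr)\le\frac{1+o(1)}{np}+O\Bigl(\frac1n\Bigr).
\]
Since $np\to\infty$, we obtain $|r_{ij}(z)|^2\le(1+o(1))(np)^{-2}+o(1/n)$. Lemma~\ref{lem:fast} now gives the asserted upper bound on $\mu_W^{\max}$. Its bracket vanishes for large $n$ if $p\ge(1+\epsilon)n^{-1/2}$. Part (a) with $d_{\max}=(1+o(1))np$ gives the matching lower bound, which exceeds $1/n$ if $p\le(1-\epsilon)n^{-1/2}$.
\end{proof}

\section{Proofs for the Examples}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
(a) Fix $x\in(0,1)$, put $w=x/\sqrt n$, and let $\Sigma$ be the permutation matrix that swaps $i$ and $j$. Take
\[
 W=(1-w)P+w\Sigma,\qquad\text{so that}\qquad W^t=(1-w^t)P+w^t\Sigma^t.
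\]
Here $\|R\|=w$, so $\tau\le\sqrt n/(1-w)$. Moreover $r_{ij}(z)=zw+O(1/n)$ uniformly on the closed disk. Since $x<1$, Lemma~\ref{lem:fast} gives $\ms=1/n$ for large $n$.

At $z=1-n^{-1/2}$, the vector $g=(I-zW)^{-1}e_i$ is the orthogonal sum of $n^{-1/2}\one$ and $(I-zR)^{-1}(I-P)e_i$. Hence $\|g\|^2=2+o(1)$ and $g_j=(1+x+o(1))/\sqrt n$. By Lemma~\ref{lem:max} and \eqref{eq:green},
\[
 \sup_N\lambda_{\max}(M_N)\ge\mu_j(z)\ge\frac{g_j^2}{\|g\|^2}=\frac{(1+x)^2+o(1)}{2n}.
\]

Next take $N=\lceil\frac32\sqrt n\rceil$ and $y_s=1$ in \eqref{eq:dual}. Then $p_s(k)$ is the probability that the Markov chain $W$, started at $k$, hits $i$ within $s$ steps. The union bound $p_s(k)\le\sum_{t=1}^s(W^t)_{ki}$ gives $p_s(k)\le s/n$ for $k\ne j$, and $p_s(j)=o(1)$. Thus
\[
 \cE(y)\le N\Bigl(1+\frac{N^2}{3n}+o(1)\Bigr)=\Bigl(\frac74+o(1)\Bigr)N.
\]
From $j$, the first step hits $i$ with probability at least $w$, and each later step does so with conditional probability at least $(1-w)/n$. For $s\le N$, therefore,
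\[
 p_s(j)\ge1-(1-w)\Bigl(1-\frac{1-w}n\Bigr)^{s-1}\ge w+\frac sn-O\Bigl(\frac1n\Bigr).
\]
So $\sum_sp_s(j)\ge(x+\frac34-o(1))N/\sqrt n$, and $\Qd_1(M_N)\ge\bigl(\frac47(x+\frac34)^2-o(1)\bigr)N/n$. Choosing $x$ close to one proves both claims.

(b) Take the complete binary tree of depth $k\ge2$, so that $n=2^{k+1}-1$, with weight $1/4$ on each edge. Let $\cO$ be the set of leaves and $j$ the root. The positive vector $\varphi(v)=2^{-\operatorname{depth}(v)/2}$ on $\cH$ satisfies $A\varphi\le\bigl(1-\frac{3-2\sqrt2}4\bigr)\varphi$ entrywise. Since $A$ is nonnegative and symmetric, $\|A\|\le23/24$, and so $\tau\le24$. Finally, $(W^t)_{\cO,j}=0$ for $t<k$, so the sensitivity vanishes at $T=k$.
\end{proof}

\subsection{The Constant in \texorpdfstring{\eqref{eq:kk}}{(1.1)} on the Complete Graph}\label{app:kkconst}

This computation serves only the comparison in the introduction. In the notation of their appendix, \citet{kk} take $B_{ij}$ to be at least
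\[
 B_{ij}^+=n\bar s\,\|v\|_W^2\Bigl(\sum_{l\ge0}\Bigl(\sum_{k>l}\|\widehat\Phi_k\|^2\Bigr)^{1/2}\Bigr)^2.
\]
Here $\bar s=\max s_i$, $\alpha$ is the analytic spectral factor of $s_i$, $\Phi(z)=(1-z)e_i^\top(I-zW)^{-1}/\alpha(z)$, $v=\Phi e_j$, and $\|v\|_W$ is the sum of the absolute Fourier coefficients of $v$.

For $W=P$ we have $s_i=\frac1n+(1-\frac1n)|1-z|^2$. Thus $\bar s\ge1$ and $\alpha(z)=(1-az)/(\sqrt n(1-a))$, where $a\in(0,1)$ solves $a/(1-a)^2=n-1$. Also $\|v\|_W^2\ge|v(1)|^2=1/n$. Since $\Phi(z)\one/\sqrt n=(1-a)/(1-az)$, we get $\|\widehat\Phi_k\|\ge(1-a)a^k$. Therefore
\[
 B_{ij}\ge\frac{a^2}{1-a^2}=\Bigl(\frac12-o(1)\Bigr)\sqrt n.
\]
For this matrix, all entries of $h$ in \eqref{eq:green} are equal and have modulus at most one, so the symbol condition holds. As $\gamma=1$, Corollary~\ref{cor:central} bounds the excess over $T/n$ by $\min\{T/n,\,64/\sqrt n\}$.

\end{document}
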